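# CLASSIFIER-FREE GUIDANCE AS RISK AVERSION: PROMPT-INDEPENDENT OBJECTIVES AND THEIR UNIQUENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classifier-free guidance (CFG) is known to solve control problems whose running cost is built from the guidance field itself. We ask what it optimizes when the prompt may enter only through the evaluation of the final sample. With exact scores in continuous time, we show that CFG at a scale $w\neq1$ does not maximize expected log class probability minus any prompt-independent regularizer. At every level of sampler noise, some prompt has regret proportional to the dimension. Stochastic CFG is nevertheless exactly optimal for an expected utility of class probability and control effort, and $w$ is its coefficient of relative risk aversion. Our main result is that this explanation is unique. In dimension at least two, consider all sampler noise levels, all smooth prompt-independent convex efforts, and all time–evidence scales bounded away from zero. Expected-utility optimality for every prompt forces the DDPM noise level, a constant scale, the quadratic path-entropy effort, and the power utility. For quadratic effort, we also classify the analytic evidence responses that are optimal for even one prompt.

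## 1 INTRODUCTION

Classifier-free guidance (CFG) steers a diffusion model by amplifying the difference between its conditional and unconditional scores (Ho & Salimans, 2022). It is used with stochastic DDPM sampling and deterministic DDIM sampling (Ho et al., 2020; Song et al., 2021), often with a time-varying scale (Wang et al., 2024). CFG is commonly described as trading agreement with a prompt against departure from the base model. The simplest version of that description fails: the sampler does not produce the power-tilted density that solves KL-regularized reward maximization (Chidambaram et al., 2024; Bradley & Nakkiran, 2025). Metzer et al. (2026) decompose its gap to that optimum.

Several recent works find objectives that CFG does optimize. Anonymous (2026) gives running terms that make CFG optimal at every noise level between DDIM and DDPM, and extends them to scales depending on time and evidence. Collins et al. (2026) derive a related running reward for deterministic sampling. Li et al. (2026) obtain the guided score as the minimizer of a contrastive loss weighted by the noisy likelihood ratio. Each of these objectives contains the guidance field or its potential at intermediate times. The construction of Anonymous (2026) makes every regular gradient feedback optimal, and that paper notes that it does not single out an objective. This leaves a question:

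*Is CFG optimal for an objective that sees the prompt only through the final sample, and if so, does CFG determine that objective?*

Related work starts from an objective and derives a new sampler. Azangulov et al. (2026) optimize the guidance scale for a KL-regularized reward, and Liang & Yu (2026) design samplers for a risk-averse alignment criterion. Our question belongs to inverse optimal control (Kalman, 1964) and revealed preference. We use the cyclic-monotonicity test for additive objectives (Rockafellar, 1966; Rochet, 1987). Recovering a utility from a continuous-time policy also has precedents in portfolio theory (He & Huang, 1994).

Our verification arguments use classical risk-sensitive control. Exponential utility is linked to differential games (Jacobson, 1973) and rescales the temperature in path-integral control (van den Broek et al., 2010). Its characteristic property is that decisions do not depend on wealth (Pratt, 1964). What we add is the identification of CFG within this theory, and converses showing that the alternatives fail.

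We obtain three groups of results. First, we replace the known failure of the KL regularizer by the failure of every prompt-independent regularizer, including arbitrary functionals of the path law. Second, we give an expected utility for which DDPM guidance is optimal, and prove that optimality determines the sampler, the form of the scale, the effort and the utility. Third, we classify optimal evidence responses and interpret time schedules through robust control. That interpretation is also available only for DDPM.

## 2 Background on guided sampling and control

### 2.1 Sampling dynamics and conditional evidence

We use the forward process $dZ_s=\sqrt2\,dB_s$ in $\mathbb R^d$. Variance-preserving and other scalar linear schedules reduce to it by deterministic changes of space and time. Generation runs from noise at $t=0$ to data at $t=T$. The unconditional densities are

$$p_t=\mu*\mathcal N\big(0,\,2(\tau_0+T-t)I\big),\qquad s_t=\nabla\log p_t,$$

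where $\mu$ is any compactly supported probability measure and $\tau_0>0$. This covers all bounded data with early stopping. Every spatial derivative of $s_t$ of order at least one is bounded.

A *prompt* is a smooth function $r$, bounded together with all its derivatives, such that $p_T^c=e^rp_T$ is a probability density. For a class $c$, it is $r(x)=\log p(c\mid x)-\log p(c)$. Let $p_t^c$ be the noised conditional density, and set

$$K_t=\log\frac{p_t^c}{p_t},\qquad E_t=|\nabla K_t|^2,\qquad H_t=\Delta K_t+s_t\cdot\nabla K_t .$$

We call $K_t$ the evidence. Both densities solve $\partial_tp=-\Delta p$, so

$$\partial_tK+2s\cdot\nabla K+\Delta K+E=0,\qquad K_T=r. \tag{1}$$

For a noise level $\eta\ge0$ and a bounded progressively measurable control $u$, consider

$$dX_t=\big[(1+\eta^2)s_t(X_t)+u_t\big]dt+\sqrt2\,\eta\,dW_t,\qquad X_0\sim p_0. \tag{2}$$

Without control, $X_t\sim p_t$. The cases $\eta=0$ and $\eta=1$ are continuous-time DDIM and DDPM, and $\eta>1$ adds further Langevin correction. Following Anonymous (2026), a smooth positive *time–evidence scale* $a(t,z)$ defines the policy

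$$u^a(t,x)=(1+\eta^2)\,a\big(t,K_t(x)\big)\nabla K_t(x). \tag{3}$$

Standard CFG is $a\equiv w$.

### 2.2 Problem formulation

We fix the unconditional model and let the prompt vary. Two classes of objectives express a trade-off between the output and the cost of steering.

**Regularized reward.** The objective is $\mathbb E^ur(X_T)-\Omega(u)$. The regularizer $\Omega$ is any functional of the control that is finite on CFG controls and does not depend on the prompt. It may be a divergence between terminal laws or path laws, a transport cost, or an entropy penalty. No convexity or continuity is required.

**Expected utility.** An *effort* is a smooth prompt-independent function $\Lambda(t,x,u)$ with

$$\Lambda(t,x,0)=0,\qquad \nabla_u\Lambda(t,x,0)=0,\qquad \nabla_u^2\Lambda\succ0 .$$

A *utility* is a smooth function $U(x,C)$ with $\partial_CU<0$. We assume that $\Lambda$, $U$ and all their derivatives are bounded when $u$ and $C$ are bounded. The objective is

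$$J_{\Lambda,U}(u)=\mathbb E^u\,U(X_T,C_T),\qquad C_t=\int_0^t\Lambda(s,X_s,u_s)\,ds. \tag{4}$$

The utility may depend on the prompt in any way, and so may rank final samples arbitrarily. The *quadratic effort* is $\Lambda=|u|^2/(2(1+\eta^2))$, the metric used by Anonymous (2026). At $\eta=1$, the expectation $\mathbb E C_T$ of a feedback control is its path KL divergence from the unconditional sampler.

## 3 CFG is not regularized reward maximization

Write $\mathbb E^r$ for expectation under CFG with prompt $r$ and constant scale $w$.

**Theorem 1** (No prompt-independent regularizer)**.** *Let $\eta\ge0$ and $w>0$, with $w\ne1$. There are $\delta>0$ and an integer $n$, depending only on $(\eta,w)$, with the following property. Every model of Section 2.1 has prompts $r_1,\dots,r_n$, with $\|r_j\|_\infty\le d$ and $r_{n+1}=r_1$, such that*

$$\frac1n\sum_{j=1}^n\Big(\mathbb E^{r_{j+1}}r_j(X_T)-\mathbb E^{r_j}r_j(X_T)\Big)\ge\delta d. \tag{5}$$

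*Consequently, for every regularizer $\Omega$, CFG falls at least $\delta d$ short of the optimal regularized reward for one of these prompts.*

Inequality (5) has a direct reading. Suppose $n$ users each run CFG on their own prompt and then pass their samples to a neighbor. Their average log class probability increases. The same samplers have been run, so the total regularization is unchanged, whatever $\Omega$ may be.

**Where the obstruction comes from.** Under regularized reward maximization, the output law is a subgradient of the optimal value as a function of the reward. Its circulation around any loop of rewards must therefore vanish. At fine spatial scales, every model converges to guidance on a torus. There we exhibit a loop of size $\varepsilon$ with circulation

$$\frac{9\,w(w-1)(1+\eta^2)}{8(1+2\eta^2)(5+\eta^2)}\,\varepsilon^3+O(\varepsilon^4). \tag{6}$$

The leading coefficient vanishes at $w=1$ and as $\eta\to\infty$, but no finite amount of Langevin correction removes it. Appendix A gives the proof.

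## 4 An expected-utility characterization of CFG

Theorem 1 concerns objectives that are linear in the reward. An exact objective exists once that restriction is dropped. Define

$$\Phi_\theta(y)=\frac{1-e^{-\theta y}}{\theta},\qquad \Phi_0(y)=y .$$

**Theorem 2** (The guidance scale is relative risk aversion)**.** *Let $\eta=1$, $\Lambda=|u|^2/4$, $w>0$ and $\theta=1-1/w$. Put $Y_t=wK_t(X_t)-C_t$. For every prompt and every control,*

$$\mathbb E\,\Phi_\theta\big(wK_0(X_0)\big)-\mathbb E^u\Phi_\theta\big(wr(X_T)-C_T\big)=\frac14\,\mathbb E^u\!\int_0^Te^{-\theta Y_t}\big|u_t-2w\nabla K_t(X_t)\big|^2dt. \tag{7}$$

*Thus CFG is the unique maximizer of*

$$\mathbb E^u\left[\frac{\big(p(c\mid X_T)\,e^{-C_T/w}\big)^{1-w}-1}{1-w}\right], \tag{8}$$

*with the logarithm at $w=1$.*

The payoff in (8) is the class probability of the output, discounted by the effort spent to produce it. It is evaluated by the power utility whose Arrow–Pratt relative risk aversion is $w$. Conditional sampling is the logarithmic case, and larger scales give more weight to poor outcomes. Neither the intermediate evidence nor its gradient appears in the objective.

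**What the running term represents.** The additive DDPM objective of Anonymous (2026) charges $w(w-1)E_t$ per unit time. The process $Y$ has quadratic-variation rate $2w^2E_t$, and $w(w-1)E_t$ is $\theta/2$ times this rate. That running term is therefore the risk premium of (8).

**Uniqueness.** The class (4) allows any convex effort and a different utility for each prompt. Even so, it explains no other sampler, and no other scale bounded away from zero.

**Theorem 3** (Solution of the inverse problem)**.** *Let $d\ge2$ and $\eta\ge0$. Let $a$ be smooth on $[0,T]\times\mathbb R$ with $\inf a>0$, and let $\Lambda$ be an effort. The following are equivalent.*

*(i) For every prompt, there is a utility $U$ such that $u^a$ maximizes $J_{\Lambda,U}$.*

*(ii) $\eta=1$, the scale $a$ is constant, and $\Lambda=\kappa|u|^2/4$ for a constant $\kappa>0$.*

The theorem holds separately for each unconditional model. The effort metric, which is an input to earlier inverse-control results, is here a conclusion. Theorem 4 below shows that the utility is determined as well.

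**Why DDPM is singled out.** The evidence solves (1), whose diffusion coefficient is one regardless of the sampler. The value of a policy in (2) solves a backward equation with diffusion coefficient $\eta^2$. Optimality ties the gradients of these two functions together. The mismatch leaves a multiple of $(1-\eta^2)\nabla\Delta K$, which no prompt-independent effort can absorb. Appendices B–D contain the proofs.

## 5 From optimality to guidance design

### 5.1 Evidence-responsive guidance

Theorem 3 requires optimality for all prompts. For quadratic effort and scales that depend only on evidence, a single prompt suffices.

**Theorem 4** (Classification from one prompt)**.** *Let $d\ge1$ and $\eta\ge0$, and use the quadratic effort. Fix a prompt $r\not\equiv0$. Let $a=\psi'$ be positive and real-analytic on an open interval containing $[\inf r,\sup r]$. Then $u^a$ is optimal for some utility if and only if*

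$$\eta=1\qquad\text{and}\qquad a(z)=\frac1{\alpha+\beta e^{-z}} \tag{9}$$

*for constants $\alpha,\beta$. On the support of $(X_T,C_T)$, every such utility equals*

$$A+B\,\Phi_{1-\alpha}\big(\psi(r(x))-C\big),\qquad A\in\mathbb R,\ B>0. \tag{10}$$

Taking $a\equiv w$ shows that (8) is unique on attainable outcomes, up to a positive affine transformation. It also shows that, with quadratic effort, guided DDIM is not optimal for any utility or any nonzero prompt.

As a function of $\ell=e^r$, the utility (10) satisfies $-\ell U_{\ell\ell}/U_\ell=a(\log\ell)$. The scale is thus the local relative risk aversion, and (9) is the hyperbolic family of Merton (1971). The case $\alpha=1$, $\beta<0$ is the exact-evidence form of Feedback Guidance (Koulischer et al., 2025), on prompts that avoid its pole. The case $\alpha,\beta>0$ gives the gates $w\,\mathrm{sigmoid}(z-z_0)$.

The Online-K gate of Anonymous (2026) has the form $1+\lambda_0\,\mathrm{sigmoid}(\gamma_0(z-z_0))$. For $\lambda_0,\gamma_0>0$, it is analytic, nonconstant and at least one on $\mathbb R$, so it is not of the form (9).

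### 5.2 Time schedules as robust control

Theorem 3 excludes nonconstant schedules from expected utility. They do have a prompt-independent interpretation if an adversary may add a bounded, progressively measurable error $v_t$ to the drift in (2).

**Proposition 5** (Guidance against drift errors)**.** *Let $\eta=1$ and let $a(t)>1$ be continuous on $[0,T]$. Put $u^\star=2a\nabla K$ and $v^\star=-2(a-1)\nabla K$. Then*

$$\mathbb E\left[r(X_T)+\int_0^T\Big(\frac{|v_t|^2}{4(a-1)}-\frac{|u_t|^2}{4a}\Big)dt\right]=\mathbb E\left[K_0(X_0)+\int_0^T\Big(\frac{|v_t-v^\star|^2}{4(a-1)}-\frac{|u_t-u^\star|^2}{4a}\Big)dt\right].$$

*Hence $(u^\star,v^\star)$ is a feedback saddle point of the left side, where $u$ maximizes and $v$ minimizes.*

A larger scale corresponds to cheaper errors at that time. At the saddle point, $u^\star+v^\star=2\nabla K$, so the realized dynamics are those of the conditional sampler.

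Games of this kind and recursive utilities (Duffie & Epstein, 1992) lead to semilinear dynamic-programming equations. This wider class still requires the DDPM noise level.

**Proposition 6** (Dynamic programming forces DDPM)**.** *Let $\mathcal H$, $\mathbf u$ and $\gamma$ be smooth prompt-independent functions. Suppose that, for every prompt,*

$$\partial_tV+\eta^2\Delta V+\mathcal H(t,x,V,\nabla V)=0,\qquad V(T,x)=\gamma(x,r(x)),$$

*has a smooth solution on $[0,T]\times\mathbb R^d$ with $\mathbf u(t,x,V,\nabla V)=u^a(t,x)$. Then $\eta=1$.*

## 6 Conclusion and Limitations

Restricting the prompt to the terminal evaluation gives the inverse-control problem for CFG a definite answer. No regularizer makes CFG a reward maximizer at $w\ne1$. Constant-scale DDPM guidance maximizes a power utility with relative risk aversion $w$, and it determines both that utility and its effort. DDIM has no such expected-utility or smooth dynamic-programming description.

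The results assume exact scores, continuous time, smooth bounded prompts and smooth objectives. Theorem 1 is a worst-case statement: its prompts oscillate at fine scales, and we have not optimized $\delta$. Theorem 3 requires $d\ge2$. It does not cover efforts that depend on derivatives of the control, or scales that depend on the past trajectory. None of the results ranks samplers by perceptual quality, and we report no experiments.

## REFERENCES

Anonymous. Classifier-free guidance from DDPM to DDIM: Inverse optimal control and terminal laws. Under review at ICLR 2027, 2026.

I. Azangulov, P. Potaptchik, Q. Li, E. Aamari, G. Deligiannidis, and J. Rousseau. Adaptive diffusion guidance via stochastic optimal control. In *AISTATS*, 2026.

A. Bradley and P. Nakkiran. Classifier-free guidance is a predictor-corrector. *Transactions on Machine Learning Research*, 2025.

M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, and J. Lu. What does guidance do? A fine-grained analysis in a simple setting. In *NeurIPS*, 2024.

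M. Collins, D. de Silva Edirimuni, J. Vice, T. French, and A. Mian. CACFG: Curvature-aware classifier-free guidance and optimal control. arXiv:2610.05845, 2026.

D. Duffie and L. G. Epstein. Stochastic differential utility. *Econometrica*, 60(2):353–394, 1992.

H. He and C.-F. Huang. Consumption-portfolio policies: An inverse optimal problem. *Journal of Economic Theory*, 62(2):257–293, 1994.

J. Ho and T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. In *NeurIPS*, 2020.

D. H. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Transactions on Automatic Control*, 18(2):124–131, 1973.

R. E. Kalman. When is a linear control system optimal? *Journal of Basic Engineering*, 86(1):51–60, 1964.

F. Koulischer, F. Handke, J. Deleu, T. Demeester, and L. Ambrogioni. Feedback guidance of diffusion models. In *NeurIPS*, 2025.

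H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

X. Li, Y. Jia, X. Li, J. A. Fessler, R. Wang, and Q. Qu. MCLR: Improving conditional modeling via inter-class likelihood-ratio maximization and unifying classifier-free guidance with alignment objectives. arXiv:2603.22364, 2026.

Y. Liang and X. Yu. Risk-averse inference-time diffusion model alignment with finite-sample guarantees. arXiv:2610.17579, 2026.

R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *Journal of Economic Theory*, 3(4):373–413, 1971.

G. Metzer, A. Elad, D. Cohen-Or, and R. Giryes. Perception–alignment tradeoff in CFG based sampling. arXiv:2611.39906, 2026.

J. W. Pratt. Risk aversion in the small and in the large. *Econometrica*, 32:122–136, 1964.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2):191–200, 1987.

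R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17(3):497–510, 1966.

J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. In *ICLR*, 2021.

D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In *Sixth Berkeley Symposium*, volume 3, 1972.

B. van den Broek, W. Wiegerinck, and H. J. Kappen. Risk sensitive path integral control. In *UAI*, 2010.

X. Wang, N. Dufour, N. Andreou, M.-P. Cani, V. Fernandez Abrevaya, D. Picard, and V. Kalogeiton. Analysis of classifier-free guidance weight schedulers. arXiv:2404.13040, 2024.

## A FINE-SCALE PROMPTS AND THE PROOF OF THEOREM 1

### A.1 A limit shared by all data distributions

Put $m=(1+\eta^2)w$. Let $f$ be a positive trigonometric polynomial of mean one on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $f_s=e^{s\Delta}f$. Then $f_s\ge\min f$ and $\|f_s-1\|_{C^2}=O(e^{-s})$. For $t\le0$, define $b_t=m\nabla\log f_{-t}$, so that $\|b_t\|_{C^1}=O(e^t)$.

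Let $(Z_t^0)_{t\le0}$ be the stationary process on $\mathbb T^d$ with generator $\eta^2\Delta$ and uniform marginals. Since $\|b_t\|_{C^1}$ is integrable, Picard iteration gives a unique solution of

$$Z_t=Z_t^0+\int_{-\infty}^tb_s(Z_s)\,ds. \tag{A.1}$$

Let $\pi_f$ be the law of $Z_0$. By Gronwall's inequality, $\pi_f$ is weakly continuous in the coefficients of $f$, and starting the integral at $-S$ changes $Z_0$ by $O(e^{-S})$.

**Lemma 7.** *Let $r^{(k)}(x)=\log f(kx)-\log\int f(ky)p_T(y)\,dy$. Under CFG with this prompt, the law of $kX_T \bmod 2\pi$ converges weakly to $\pi_f$ as $k\to\infty$.*

*Proof.* Write $\tau=T-t$ and $\rho=\tau/(\tau+\tau_0)$. Condition the unconditional forward process on its noisy state $x$ and on the mixture center $y\sim\mu$. The data point is then Gaussian with mean $x+\rho(y-x)$ and covariance $2\rho\tau_0I$. Hence, up to a constant factor,

$$e^{K_t(x)}=\int f_{k^2\rho\tau_0}\big(kx+k\rho(y-x)\big)\,\mu_{t,x}(dy),\qquad \mu_{t,x}(dy)\propto e^{-|x-y|^2/(4(\tau+\tau_0))}\mu(dy).$$

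Since $\mu$ has compact support, $\nabla_x\mu_{t,x}$ has uniformly bounded total variation. It also has mass zero. With $c_0=\tau_0/(T+\tau_0)$, differentiation gives

$$\|\nabla K_t\|_\infty=O\big(ke^{-c_0k^2\tau}\big). \tag{A.2}$$

For fixed $S$, it also gives

$$k^{-1}\nabla K_{T-s/k^2}(x)=(\nabla\log f_s)(kx)+o(1), \tag{A.3}$$

uniformly for $s\le S$ and $|x|\le\sqrt k$. Indeed, on this range $k\rho|y-x|\to0$ and $k^2\rho\tau_0\to s$.

Couple $X$ to the uncontrolled process $X^0$ using the same initial state and noise. The score is Lipschitz, so (A.2) and Gronwall's inequality yield

$$k|X_t-X_t^0|=O\big(e^{-c_0k^2(T-t)}\big).$$

In particular, $\sup_t|X_t|\le\sqrt k$ with probability tending to one. The law of $kX^0_{T-S/k^2}\bmod2\pi$ tends to the uniform law, because its nonconstant Fourier coefficients are at most $e^{-\tau_0k^2}$.

On $[-S,0]$, the process $kX_{T+t/k^2}$ has noise coefficient $\sqrt2\,\eta$. On the event above, its drift is $b_t+o(1)$ by (A.3), since the score contributes $O(k^{-1/2})$. Compare it with the diffusion that has drift $b_t$, the same noise, and initial value $kX^0_{T-S/k^2}$. Their endpoints differ by $O(e^{-c_0S})+o(1)$. The first constant is independent of $S$ because $\|b_t\|_{C^1}$ is integrable. Let $k\to\infty$ and then $S\to\infty$. ∎

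### A.2 Circulation on the circle

Take $d=1$ and $f=1+\varepsilon_1\cos\zeta+\varepsilon_2\cos2\zeta$, with $(\varepsilon_1,\varepsilon_2)\in[0,\varepsilon]^2$. Write $\langle\cdot\rangle$ for the uniform average, and put

$$h_t=\varepsilon_1e^t\cos\zeta+\varepsilon_2e^{4t}\cos2\zeta .$$

Then $b_t=m(h_t'-h_th_t')+O(\varepsilon^3e^t)$.

By (A.1), $\mathbb Eg(Z_t)=\langle g\rangle+O(\varepsilon e^t)$ for each trigonometric polynomial $g$. Itô's formula therefore gives, for $j\ne0$,

$$\mathbb Ee^{ijZ_t}=ij\int_{-\infty}^te^{-\eta^2j^2(t-s)}\,\mathbb E\big[b_s(Z_s)e^{ijZ_s}\big]ds. \tag{A.4}$$

Substituting the zeroth-order estimate in (A.4) yields

$$\mathbb Eg(Z_t)=\langle g(1+wh_t)\rangle+O(\varepsilon^2e^t). \tag{A.5}$$

Substitute (A.5) in (A.4) and integrate by parts in $\zeta$. The moments $c_j=\mathbb E\cos(jZ_0)$ satisfy

$$c_j=mj^2\int_{-\infty}^0e^{\eta^2j^2t}\Big\langle\Big(h_t+\frac{w-1}2h_t^2\Big)\cos j\zeta\Big\rangle dt+O(\varepsilon^3).$$

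Since $\langle\cos^2\zeta\cos2\zeta\rangle=1/4$,

$$c_1=\frac{w\varepsilon_1}2+\frac{m(w-1)\varepsilon_1\varepsilon_2}{4(5+\eta^2)}+O(\varepsilon^3),\qquad c_2=\frac{w\varepsilon_2}2+\frac{m(w-1)\varepsilon_1^2}{4(1+2\eta^2)}+O(\varepsilon^3). \tag{A.6}$$

Let $\mathrm d$ denote the differential in $(\varepsilon_1,\varepsilon_2)$, and consider the continuous one-form $\varpi=\mathbb E_{\pi_f}[\mathrm d\log f]$. With $h=h_0$, expand $\mathrm d\log f=(1-h+h^2+O(\varepsilon^3))\,\mathrm dh$. By (A.5),

$$\varpi=c_1\,\mathrm d\varepsilon_1+c_2\,\mathrm d\varepsilon_2-\langle h\,\mathrm dh\rangle+(1-w)\langle h^2\,\mathrm dh\rangle,$$

up to coefficients of size $O(\varepsilon^3)$. The last two terms are exact differentials. The polynomial part of (A.6) has curl

$$m(w-1)\varepsilon_1\Big[\frac1{2(1+2\eta^2)}-\frac1{4(5+\eta^2)}\Big]=\frac{9m(w-1)\varepsilon_1}{4(1+2\eta^2)(5+\eta^2)}.$$

By Green's theorem, the integral of $\varpi$ around $[0,\varepsilon]^2$ equals (6).

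### A.3 A finite cycle of prompts

Fix $\varepsilon$ so small that (6) is nonzero and $|\log f|\le1/2$. Orient the boundary of the square so that $\oint\varpi<0$. Riemann sums converge to this integral. Hence there are boundary points $f^1,\dots,f^n$, with $f^{n+1}=f^1$, such that

$$2\delta:=\frac1n\sum_{j=1}^n\mathbb E_{\pi_{f^{j+1}}}\big[\log f^j-\log f^{j+1}\big]>0 .$$

These choices depend only on $(\eta,w)$.

In dimension $d$, apply Lemma 7 to $\prod_if^j(\zeta_i)$ and call the resulting prompts $r_j$. The coordinates in (A.1) decouple, so the limit law is $\pi_{f^j}^{\otimes d}$. The normalizing integrals tend to one. After reindexing, the left side of (5) is $n^{-1}\sum_j\mathbb E^{r_{j+1}}[r_j-r_{j+1}]$, which tends to $2\delta d$. For large $k$, both (5) and $\|r_j\|_\infty\le d$ hold.

Finally, let $u_j$ be the CFG control for $r_j$. The differences $\Omega(u_{j+1})-\Omega(u_j)$ sum to zero. Thus, for some $j$, replacing $u_j$ by $u_{j+1}$ improves the regularized reward for $r_j$ by at least $\delta d$. ∎

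## B VERIFICATION IDENTITIES

**Regularity.** We use the following standard fact (Kunita, 1990). Suppose an SDE has constant, possibly degenerate noise and a smooth drift whose spatial derivatives of positive order are bounded. If a terminal function has bounded derivatives of all orders, then its conditional expectation is smooth, has bounded spatial derivatives, and solves the backward equation.

Under the uncontrolled DDPM sampler, $e^{K_t(x)}=\mathbb E[e^{r(X_T)}\mid X_t=x]$. Hence $K$ is smooth, has bounded spatial derivatives, and takes values in $[\inf r,\sup r]$. All stochastic integrals in this appendix have bounded integrands.

**Proof of Theorem 2 and sufficiency in Theorem 4.** Let $\eta=1$. By (1), under any control,

$$dK_t(X_t)=(u_t\cdot\nabla K-E)\,dt+\sqrt2\,\nabla K\cdot dW_t. \tag{B.1}$$

Let $a=\psi'$ satisfy (9), which is equivalent to $a'=a-\alpha a^2$. Put $\theta=1-\alpha$ and $Y_t=\psi(K_t(X_t))-C_t$. Completing the square gives

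$$dY_t=\Big[(a'+a^2-a)E-\tfrac14|u_t-2a\nabla K|^2\Big]dt+\sqrt2\,a\nabla K\cdot dW_t .$$

Here $a'+a^2-a=\theta a^2$. Since $\Phi_\theta''=-\theta\Phi_\theta'$, the Itô correction cancels this term:

$$d\Phi_\theta(Y_t)=e^{-\theta Y_t}\Big[-\tfrac14|u_t-2a\nabla K|^2dt+\sqrt2\,a\nabla K\cdot dW_t\Big].$$

Taking expectations shows that $u^a$ is the unique optimum for (10). The case $\alpha=1/w$, $\beta=0$ is (7). Substituting $e^r=p(c\mid\cdot)/p(c)$ shows that (8) is a positive affine transformation of $\mathbb E^u\Phi_\theta(Y_T)$. ∎

**Proof of Proposition 5.** Replace $u$ by $u+v$ in (B.1), and use

$$u\cdot\nabla K-\frac{|u|^2}{4a}=aE-\frac{|u-u^\star|^2}{4a},\qquad v\cdot\nabla K+\frac{|v|^2}{4(a-1)}=-(a-1)E+\frac{|v-v^\star|^2}{4(a-1)}.$$

The energy terms sum to $aE-(a-1)E-E=0$. Integrate and take expectations. ∎

## C NECESSARY CONDITIONS FOR EXPECTED-UTILITY OPTIMALITY

Fix a prompt $r\not\equiv0$ and write $u=u^a$. Define

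$$\lambda(t,x)=\Lambda(t,x,u(t,x)),\qquad \xi(t,x)=\nabla_u\Lambda(t,x,u(t,x)),$$

$$b=(1+\eta^2)s+u,\qquad \mathcal A=\partial_t+b\cdot\nabla+\eta^2\Delta .$$

Gaussian convolution is injective, so $K_t$ is nonconstant for every $t$. Also $\inf_x|\nabla K_t|=0$, since otherwise the bounded function $K_t$ would grow without bound along its gradient flow. Therefore $\inf_x\lambda=0<\sup_x\lambda$ at every time. Put

$$\bar C_t=\int_0^t\sup_x\lambda(s,x)\,ds,\qquad O=\{(t,x,C):0<t<T,\ 0<C<\bar C_t\}.$$

The set $O$ is open and connected, and it projects onto $(0,T)\times\mathbb R^d$.

**Lemma 8.** *Suppose $u$ maximizes $J_{\Lambda,U}$. There is a smooth scalar function $\vartheta$ on $O$ such that*

$$\mathcal A\xi_i+\partial_ib\cdot\xi-\partial_i\lambda=2\eta^2\vartheta\;\xi\cdot\nabla\xi_i,\qquad i=1,\dots,d. \tag{C.1}$$

*If $\eta>0$, the Jacobian of $\xi$ is symmetric, and $\vartheta$ is locally constant on any open subset of $O$ where $\partial_C\vartheta=0$.*

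*Proof.* Let $V(t,x,C)$ be the expected utility of following $u$ from state $x$ and accumulated effort $C$ at time $t$. By the regularity fact in Appendix B, $V$ is smooth and its derivatives in $(x,C)$ are bounded for bounded $C$. Moreover, $V_C<0$ and

$$\mathcal GV=0,\qquad \mathcal G=\mathcal A+\lambda\partial_C .$$

Set $N=\nabla V+V_C\,\xi$ and $\vartheta=V_{CC}/V_C$.

*Policy improvement.* Use the feedback $u^\varepsilon=u+\varepsilon N(t,X_t,C_t)$. Controls bounded by $\|u\|_\infty+1$ keep $C_t$ in a fixed compact interval. For $C$ in that interval, $N$ is bounded and Lipschitz in $(x,C)$. Thus $u^\varepsilon$ is admissible for small $\varepsilon>0$. Itô's formula along the perturbed process gives

$$J(u^\varepsilon)-J(u)=\mathbb E\int_0^T\Big[\varepsilon N\cdot\nabla V+V_C\big(\Lambda(u+\varepsilon N)-\Lambda(u)\big)\Big]dt\ \ge\ \big(\varepsilon-O(\varepsilon^2)\big)\,\mathbb E\int_0^T|N|^2dt .$$

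By optimality, $N$ vanishes along the perturbed process. That process is then the original one, so almost surely $N(t,X_t,C_t)=0$ for all $t$.

Differentiating $\mathcal GV=0$ gives $\mathcal GV_C=0$ and

$$\mathcal GN_i=-\partial_ib\cdot\nabla V-V_C\,\partial_i\lambda+V_C\,\mathcal A\xi_i+2\eta^2\nabla V_C\cdot\nabla\xi_i. \tag{C.2}$$

*Deterministic sampling.* If $\eta=0$, the flow is a diffeomorphism and $p_0>0$. By continuity, every $(t,x)$ lies on a trajectory along which $N=0$, and hence $\mathcal GN=0$. Substituting $\nabla V=-V_C\xi$ in (C.2) gives (C.1).

*Stochastic sampling.* Let $\eta>0$. A diffusion with Lipschitz drift, constant nondegenerate noise and a positive initial density has full support in the space of continuous paths (Stroock & Varadhan, 1972). A path can follow approximate minimizers or approximate maximizers of the bounded function $\lambda$, and then move to any endpoint in an arbitrarily short time. Paths with a given endpoint form a connected set. Hence $(X_t,C_t)$ has support $\mathbb R^d\times[0,\bar C_t]$, and $N=0$ throughout $O$.

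Put $\omega=\log(-V_C)$, so that $\vartheta=\omega_C$. Differentiating $N=0$ twice in $C$ gives, on $O$,

$$\nabla V=-V_C\,\xi,\qquad \nabla\omega=-\vartheta\,\xi,\qquad \nabla\vartheta=-\vartheta_C\,\xi. \tag{C.3}$$

Substitution in (C.2) proves (C.1). We also get $\partial_j\partial_iV=V_C(\vartheta\xi_i\xi_j-\partial_j\xi_i)$, so $\partial_j\xi_i=\partial_i\xi_j$.

Finally, $\mathcal GV_C=0$ implies $\mathcal G\omega+\eta^2|\nabla\omega|^2=0$, and therefore $\mathcal G\vartheta+2\eta^2\nabla\omega\cdot\nabla\vartheta=0$. On an open set where $\vartheta_C=0$, (C.3) gives $\nabla\vartheta=0$. The preceding equation then reduces to $\partial_t\vartheta=0$. ∎

When $\xi=\nabla F$ for a smooth function $F$, equation (C.1) becomes

$$\nabla R=\eta^2\vartheta\,\nabla|\nabla F|^2,\qquad R=\mathcal AF-\lambda. \tag{C.4}$$

For quadratic effort, $R$ is the running term of Anonymous (2026).

## D UNIQUENESS PROOFS

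### D.1 Local freedom of the evidence

The $j$-jet of a function at $x$ is the list of its spatial derivatives of order at most $j$ at that point.

**Lemma 9.** *Fix $0<t<T$ and let the prompt vary.*

*(a) For each $x$, the attainable $3$-jets of $K_t$ at $x$ form an open set.*

*(b) For each $x$ and $\rho>0$, there is $z_0$ such that the closure of the attainable pairs $(K_t(x),\nabla K_t(x))$ contains $(-\infty,z_0]\times\{|g|\le\rho\}$.*

*(c) As $x$ also varies, the attainable values $K_t(x)$ are dense in $\mathbb R$.*

*Proof.* Let $G$ be the density of $\mathcal N(0,2(T-t)I)$, so that $p_t^c=G*p_T^c$. The functions $1$ and $\partial^\nu G(x-\cdot)$, for $|\nu|\le3$, are linearly independent. Hence finitely many smooth, compactly supported perturbations of $p_T^c$ with mass zero span all changes of the $3$-jet of $p_t^c$ at $x$. Small combinations preserve positivity and define prompts. The jet of $K_t$ is a diffeomorphic image of the jet of $p_t^c$, which proves (a).

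Conditional laws of prompts are weakly dense among probability measures. Approximate $q\delta_y+(1-q)\delta_{y'}$, with $0<q\le1$, and let $|y'|\to\infty$. The pair $(K_t(x),\nabla K_t(x))$ approaches

$$\Big(\log\frac{q\,G(x-y)}{p_t(x)},\ \frac{y-x}{2(T-t)}-s_t(x)\Big).$$

Varying $y$ over a bounded set and $q$ over $(0,1]$ proves (b). Taking $y=x$ and using $p_t(x)\to0$ at infinity proves (c). ∎

### D.2 Proof of Theorem 3

Theorem 2, with $C$ replaced by $C/\kappa$, shows that (ii) implies (i). Assume (i). Lemma 8 applies to every nonzero prompt. We work at interior times, and the conclusions extend to the endpoints by continuity.

**Step 1: the sampler.** Fix $(t,x)$. Use (1) to eliminate time derivatives of $K$ from (C.1). Third spatial derivatives occur only in $(\partial_t+\eta^2\Delta)\xi$. By the chain rule, their contribution is

$$(1+\eta^2)\,a\,\nabla_u^2\Lambda\,\big(-\nabla\Delta K+\eta^2\nabla\Delta K\big).$$

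Thus (C.1) has the form

$$(1-\eta^4)\,a\,\nabla_u^2\Lambda\;\nabla\Delta K=\Psi_0+\vartheta\,\Psi_1,$$

where $a$, $\nabla_u^2\Lambda$ and the vectors $\Psi_0,\Psi_1$ depend on the prompt only through the $2$-jet of $K_t$ at $x$. Fix an attainable $2$-jet with $\nabla K\ne0$. Whatever utility is used, the right side lies on a fixed affine line. By Lemma 9(a), $\nabla\Delta K$ ranges over an open subset of $\mathbb R^d$. The matrix $a\nabla_u^2\Lambda$ is invertible and $d\ge2$, so $\eta=1$.

**Step 2: the effort.** By Lemma 8, the matrix

$$D\xi=D_x\nabla_u\Lambda+2\,\nabla_u^2\Lambda\,\big(a\nabla^2K+a_z\nabla K\nabla K^\top\big)$$

is symmetric. By Lemma 9(a), we can add any small symmetric matrix $S$ to $\nabla^2K$ while keeping the $1$-jet fixed. Hence $(\nabla_u^2\Lambda)S$ is symmetric for every symmetric $S$. It follows that $\nabla_u^2\Lambda$ is a scalar matrix at every attainable value of the control.

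These values are dense. Given $u\in\mathbb R^d$, apply Lemma 9(b) with $\rho>|u|/(2\inf a)$, and choose $z\le z_0$ and $g=u/(2a(t,z))$. Therefore $\nabla_u^2\Lambda=\tfrac12\kappa(t,x,u)I$ everywhere. For $j\ne i$,

$$\tfrac12\partial_{u_i}\kappa=\partial_{u_j}\big(\partial_{u_i}\partial_{u_j}\Lambda\big)=0 .$$

The normalization at $u=0$ now gives $\Lambda=\kappa(t,x)|u|^2/4$, so $\xi=\kappa a\nabla K$. Symmetry of $D\xi$ forces $\nabla\kappa$ to be parallel to $\nabla K$. Since $\nabla K$ ranges over an open set, $\kappa$ depends only on $t$.

**Step 3: the scale.** Put $g(t,z)=\kappa(t)a(t,z)$, $\phi(t,z)=\int_0^zg(t,\zeta)\,d\zeta$ and $F=\phi(t,K)$. Then $\xi=\nabla F$, $\lambda=agE$ and $\mathcal AK=(2a-1)E$. Consequently,

$$R=\phi_t+\Theta\,|\nabla F|^2,\qquad \Theta(t,z)=\frac{g_z+ag-g}{g^2},$$

with coefficients evaluated at $(t,K)$. Equation (C.4) becomes

$$\big(g_t+\Theta_z|\nabla F|^2\big)\nabla K=(\vartheta-\Theta)\,\nabla|\nabla F|^2. \tag{D.1}$$

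Choose a prompt and a point where $\nabla K$ and $(\nabla^2K)\nabla K$ are linearly independent. By Lemma 9(a,c), this is possible at every $t$ for a dense set of values $z=K_t(x)$. Near such a point, $\nabla K$ and $\nabla|\nabla F|^2$ are independent, so both scalar coefficients in (D.1) vanish.

In particular, $\vartheta=\Theta(t,K)$ does not depend on $C$. By Lemma 8 it is locally constant. Since $\nabla K\ne0$, we obtain $\Theta_z=0$, then $\Theta_t=0$, and then $g_t=0$. By density, these identities hold for all $(t,z)$.

Now $a=1+\Theta g-g_z/g$ is independent of $t$, so $\kappa=g/a$ is constant. The definition of $\Theta$ reads $a'=a-(1-\kappa\Theta)a^2$. Hence $1/a=\alpha+\beta e^{-z}$ on $\mathbb R$. Since $1/a$ is bounded, $\beta=0$. ∎

### D.3 Necessity and uniqueness in Theorem 4

Put $F=\psi(K)$. For quadratic effort, $\xi=\nabla F$, and (1) gives

$$R=-(1-\eta^2)\,aH+\Big[\eta^2a'+\frac{1+\eta^2}2a^2-a\Big]E. \tag{D.2}$$

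Suppose first that $\eta>0$. For $t<T$, both $p_t$ and $p_t^c$ are positive Gaussian convolutions, so $|\nabla F|^2$ is real-analytic in $x$. It has infimum zero and is not identically zero. Its gradient is therefore nonzero on a dense set. On that set, (C.4) determines $\vartheta$ independently of $C$. By continuity $\vartheta_C=0$ on $O$, and Lemma 8 shows that $\vartheta$ equals a constant $\theta$. Integrating (C.4) in $x$ gives

$$R=q(t)+\eta^2\theta\,a^2E \tag{D.3}$$

for some function $q$. If $\eta=0$, (D.3) follows directly from (C.4).

**Excluding $\eta\ne1$.** In this case, (D.2) and (D.3) give $H+k(K)E=\tilde q(t)/a(K)$, where $k$ is smooth and $\tilde q=-q/(1-\eta^2)$. Choose $\chi$ with $\chi'>0$ and $\chi''=k\chi'$. Then

$$\operatorname{div}\big(p_t\nabla\chi(K_t)\big)=\tilde q(t)\,\frac{\chi'(K_t)}{a(K_t)}\,p_t .$$

The Gaussian tails of $p_t$ justify integration by parts. Integrating over $\mathbb R^d$ gives $\tilde q=0$. Multiplying by $\chi(K_t)$ and integrating then gives $\int|\nabla\chi(K_t)|^2p_t=0$. This makes $K_t$ constant, a contradiction.

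**The response.** For $\eta=1$, we have $(a'+a^2-a-\theta a^2)(K_t)\,E_t=q(t)$. The first factor is bounded and $\inf_xE_t=0$, so $q=0$. The values of $K_t$ near a noncritical point fill an interval. Thus $a'=a-(1-\theta)a^2$ on that interval, and everywhere by analyticity. This is (9) with $\alpha=1-\theta$.

**The utility.** On each time slice of $O$, (C.3) gives $\omega_C=\theta$, $\nabla\omega=-\theta\nabla F$ and $\nabla V=-V_C\nabla F$. Integrating,

$$V(t,x,C)=A(t)+B(t)\,\Phi_\theta\big(F(t,x)-C\big),\qquad B(t)=-V_C\,e^{\theta(F-C)} .$$

The functions $V$, $V_C$ and $F$ are continuous up to $T$. Hence $A(t)$ and $B(t)$ converge, and the limit of $B$ is positive because $U_C<0$. Since $V(T,\cdot)=U$, formula (10) holds on $\mathbb R^d\times[0,\bar C_T]$, the support of $(X_T,C_T)$. ∎

### D.4 Proof of Proposition 6

Every $3$-jet at a point $x$ is the jet of a prompt: prescribe $e^r$ on a small ball and normalize outside it. The policy identity at $t=T$ therefore gives

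$$\mathbf u\big(T,x,\gamma,\nabla_x\gamma+\gamma_zg\big)=(1+\eta^2)\,a(T,z)\,g$$

for all $z\in\mathbb R$ and $g\in\mathbb R^d$. Let $P$ be the Jacobian of $\mathbf u$ in its last argument. Differentiating in $g$ gives $\gamma_zP=(1+\eta^2)aI$.

Now differentiate the policy identity in $t$ at $T$, using the equations for $V$ and $K$. The terms containing third derivatives of $r$ are $-\eta^2\gamma_zP\,\nabla\Delta r$ on the left and $-(1+\eta^2)a\,\nabla\Delta r$ on the right. Vary $\nabla\Delta r$ with the $2$-jet fixed. This gives $\eta^2(1+\eta^2)a=(1+\eta^2)a$, so $\eta=1$. ∎
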